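# Strong-coupling theory of compartmental neuronal networks: burst-selective synapses set the dimension of balanced dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Pyramidal cells spike in their dendrites as well as at the soma, and dendritic spikes reach other cells as bursts. The mean-field theory of Teasley and Ocker describes networks of such cells at weak coupling. Here, we derive their strong-coupling limit. We assume current-based pulse synapses, a common time constant, constant drive, and connectivity close to its block mean, as in random graphs of at least logarithmic degree. The limit is a switching system that does not depend on the shape of the transfer functions. With bounded somatic rates, it describes any circuit, window by window, for a time exponential in the network size. With threshold-linear rates, it describes a class of inhibition-dominated circuits, started in balance, over finite times.

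We then determine what this system can do while every soma is balanced. For generic drive, its voltages approach an affine space of dimension at most $\sum_\alpha(k_\alpha-1)$, where $k_\alpha$ counts the linearly independent ways in which the synapses of cell type $\alpha$ weight spikes and bursts. The numbers of compartments and of interneuron classes do not enter. The bound is sharp: one pyramidal population with a branched dendrite and $d+1$ synapse classes, coupled to one inhibitory population, can approximate any Lipschitz flow on a ball in $\mathbb R^d$. With one pyramidal type, graded bursting and bistability first become possible with two synapse classes, and oscillations with three. For an inhibition-dominated circuit with one two-compartment cell type, the sign of one determinant decides whether bursting is all-or-none or can be graded or bistable.

## I. Introduction

A cortical neuron receives thousands of synapses, whose excitatory and inhibitory currents are thought to nearly cancel. The theory of balanced networks explains this cancellation as a consequence of strong coupling [1, 2]. It takes synapses of order $K^{-1/2}$ for $K$ inputs per cell, a scaling observed in cultured networks [3]. In a network of point neurons, cancellation imposes one linear equation per cell type. While every population is balanced, the rates are therefore linear in the drive, with no multistability and no slow rhythms.

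Pyramidal cells have more than one rate. A somatic action potential that invades a depolarized apical dendrite can evoke a calcium spike, and with it a burst [4]. Single spikes and bursts share an axon, but its synapses need not treat them alike. Synapses onto parvalbumin-positive (PV) interneurons typically depress, while those onto somatostatin-positive (SOM) interneurons facilitate [5, 6]. Naud and Sprekeler proposed that this lets one population send two signals [7].

Teasley and Ocker built a mean-field theory for recurrent networks of such cells [8]. They found graded bursting, bistability between silent and active dendrites, and oscillations. Their analysis takes the coupling to be weak and lets all synapses weight bursts equally. Which of these behaviors survive at strong coupling, and what feature of the circuit decides?

Several earlier results bear on this question. Numerical optimization of compartment-specific inhibition produces PV-like and SOM-like interneurons [9], and inhibitory plasticity stabilizes irregular bursting in simulations [10]. In point-neuron networks, input outside the range of the mean connectivity cannot be cancelled [11]. Nonlinear responses can be recovered through rate-dependent synapses [12] or by letting some populations leave balance [13]. Rate networks of rank $d$ can approximate $d$-dimensional flows [14], and spiking networks with nonlinear dendrites can be trained to generate complex dynamics [15]. On the rigorous side, MacLaurin and Vilanova proved a limit theorem for all-to-all networks of point neurons near a stable balanced state [16]. Quiñinao and Touboul formulated a general conjecture on convergence to balance and left open the dynamics within the balanced set [17].

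Here, we determine those dynamics for compartmental networks. We first reduce the spiking network to a switching system (Theorems 1 and 2). Our main result is a bound on the dimension of its balanced dynamics (Theorem 3), with a matching converse (Theorems 4 and 5). If all synapses weight bursts equally, the dimension is zero, and for generic drive each dendrite ends up silent or saturated. Arbitrarily small differences between synapses are enough to approximate any flow. We finish by solving the inhibition-dominated circuit with one two-compartment cell type (Theorem 6).

## II. Approach and model

We use the model of Ref. [8] with pulse coupling and an adjustable coupling strength. There are $n$ cell types with $N$ neurons each. Each type has a soma and a possibly empty tree of dendritic compartments rooted at the soma. A label $c$ specifies a type together with one of its compartments. We write $\mathcal S$ for the $n$ somatic labels, $\mathcal D$ for the $m$ dendritic labels, and $p(c)$ for the parent of $c\in\mathcal D$.

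Compartment $c$ of neuron $i$ has voltage $v_i^c$ and spike count $a_i^c$. A soma spikes with intensity $f_c(v_i^c)$. A spike in $p(c)$ triggers a simultaneous spike in $c$ with probability $g_c(v_i^c)$, evaluated just before the spike. The intensities are thus

$$
\lambda_i^c=f_c(v_i^c)\quad(c\in\mathcal S),\qquad 
\lambda_i^c=\lambda_i^{p(c)}\,g_c(v_i^c)\quad(c\in\mathcal D). \tag{1}
$$

Each $g_c:\mathbb R\to[0,1]$ is measurable, with limits $0$ at $-\infty$ and $1$ at $+\infty$. We treat two cases for the somata.

- **Bounded:** each $f_c:\mathbb R\to[0,\rho_c]$ is measurable, with limits $0$ at $-\infty$ and $\rho_c>0$ at $+\infty$.
- **Threshold-linear:** $f_c(v)=\lfloor v\rfloor_+=\max(v,0)$, as in Ref. [8].

The total intensity grows at most linearly with the spike count, so the process does not explode. The voltages obey

$$
(\partial_t+1)v_i^c=\kappa\Big(E^c+\sum_{c'}\sum_{j=1}^N J_{ij}^{cc'}\dot a_j^{c'}\Big),\qquad v_i^c(0)=\kappa u_0^c, \tag{2}
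$$

where $E$ is a constant drive and $\kappa$ is the coupling strength. The connectivity is any fixed set of matrices satisfying

$$
J^{cc'}_{ij}=\frac{W^{cc'}}N+\Delta^{cc'}_{ij},\qquad 
\|\Delta^{cc'}\|_{\rm op}\le\theta,\qquad 
\max_j\sum_i|\Delta^{cc'}_{ij}|\le\Theta. \tag{3}
$$

We fix $W,E,u_0,\Theta$ and the transfer functions, and all constants may depend on them. We let $N,\kappa\to\infty$ and $\theta\to0$.

For example, let each pathway be a directed random graph with connection probability $K/N$, where $K\ge\ln N$, and with weights proportional to $1/K$. With probability tending to one, its adjacency matrix is within $O(\sqrt K)$ of its mean in operator norm (Theorem 5.2 of Ref. [18], applied to the associated bipartite graph). Its degrees are $O(K)$ by Chernoff's bound. So Eq. (3) holds with $\theta=O(K^{-1/2})$. Weak coupling is $\kappa=1$, and the classical balanced scaling is $\kappa=\sqrt K$.

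A synapse assigns a weight to each kind of spike in its presynaptic cell. We call this weight vector, up to scale, its *burst filter*. For a cell with soma $S$ and one dendrite $D$, the filter is $(1,\beta)$, and we call $\beta$ the burst factor. Let $k_\alpha$ be the rank of the columns of $W$ that belong to presynaptic type $\alpha$. If those columns are built from $k$ classes of synapse, each with its own filter, then $k_\alpha\le k$. Point neurons have $k_\alpha\le1$. So do the pyramidal cells analyzed in Ref. [8], whose synapses share one $\beta$.

## III. Mean-field theory at strong coupling

### A. Arbitrary circuits

On the scale $u=v/\kappa$, each saturating transfer function becomes a step. Let $H(u)$ be $\{0\}$ for $u<0$, $[0,1]$ for $u=0$, and $\{1\}$ for $u>0$. The limiting system is the differential inclusion [19]

$$
\dot u=-u+E+Wr,\qquad r^c\in\rho_cH(u^c)\ \ (c\in\mathcal S),\qquad r^c\in r^{p(c)}H(u^c)\ \ (c\in\mathcal D). \tag{4}
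$$

A solution consists of a locally Lipschitz $u$ and locally bounded measurable rates $r$ that satisfy Eq. (4) almost everywhere. It is *balanced* if $u_{\mathcal S}\equiv0$, so that somatic inputs cancel to leading order in $\kappa$. In the threshold-linear case we use only balanced solutions, and the somatic condition becomes $r^c\ge0$.

A dendritic compartment is *silent* if $r^c=0$, *saturated* if $r^c=r^{p(c)}$, and *graded* otherwise. A graded compartment must have $u^c=0$.

A bar denotes the average over neurons. The network *tracks* $(u,r)$ within $\varepsilon$ on $[t_0,t_0+T]$ if, for every $c$ and every $t$ in that window,

$$
\frac1N\sum_i\Big|\frac{v_i^c(t)}\kappa-u^c(t)\Big|+\Big|\bar a^c(t)-\bar a^c(t_0)-\int_{t_0}^t r^c\,ds\Big|\le\varepsilon. \tag{5}
$$

**Theorem 1.** *Consider the bounded case. For all $\varepsilon,T>0$ there are $\delta,\eta>0$ such that the following holds whenever $\max(1/\kappa,\theta,1/N)\le\delta$. With probability at least $1-e^{-\eta N}$, on every window $[t_0,t_0+T]$ with $0\le t_0\le e^{\eta N}$, the network tracks some solution of Eq. (4) within $\varepsilon$. The solution may depend on the window. Its initial value lies in a ball independent of $\varepsilon$ and $T$, and equals $u_0$ when $t_0=0$.*

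The proof is in Appendix A. It needs no relation between $\kappa$, $\theta$ and $N$, and no average over the connectivity.

### B. Inhibition-dominated circuits

We next give conditions under which the somata stay balanced whatever the dendrites do. A *module* consists of one pyramidal type, with compartments $\mathcal P$ and soma $S$, and a nonempty set $\mathcal I$ of single-compartment inhibitory types. We consider circuits made of modules in which, at the level of $W$, each soma receives input only from its own module. Dendrites may receive input from anywhere.

Within a module, let $Q=-W^{\mathcal{II}}$ and $B=-W^{S\mathcal I}$, both with nonnegative entries. We assume that

$$
\mu=\min_k\Big(Q_{kk}-\sum_{l\ne k}Q_{kl}\Big)>0,
$$

so that $Q$ is invertible. Eliminating the interneurons gives effective weights and drives,

$$
\Gamma=Q^{-1}W^{\mathcal{IP}},\quad M=W^{\mathcal{PP}}+W^{\mathcal{PI}}\Gamma,\quad 
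e^{\mathcal I}=Q^{-1}E^{\mathcal I},\quad e^{\mathcal P}=E^{\mathcal P}+W^{\mathcal{PI}}e^{\mathcal I}. \tag{6}
$$

The pyramidal rates always have the form $r^Sq$, with $q$ in the polytope $\mathcal K=\{q:q^S=1,\ 0\le q^c\le q^{p(c)}\}$. Set

$$
\omega=-\max_{q\in\mathcal K}(Mq)^S,\qquad \gamma=\max_{k\in\mathcal I,\,q\in\mathcal K}(\Gamma q)^k,\qquad b=\sum_kB_k .
$$

We call the circuit *inhibition-dominated* if every module satisfies

$$
e^S>0,\qquad e^k>0\ \ (k\in\mathcal I),\qquad \omega>0,\qquad \Gamma q\ge0\ \ (q\in\mathcal K), \tag{7}
$$

together with

$$
\begin{cases}\omega\rho_S>e^S\ \text{ and }\ \rho_k>e^k+\gamma\rho_S\ \ (k\in\mathcal I)&\text{in the bounded case},\\ \mu>2b\gamma&\text{in the threshold-linear case}.\end{cases} \tag{8}
$$

With one inhibitory type, Eq. (7) is the usual condition for a balanced state [1], imposed for every pattern of dendritic activity. Eq. (8) asks that the interneurons have enough range or enough gain. Recurrent excitation onto the soma is allowed.

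**Theorem 2.** *Let the circuit be inhibition-dominated.*

*(a) In the bounded case, every solution of Eq. (4) is balanced from time $C|u_{\mathcal S}(0)|$ onward, for a constant $C$. If the somatic components of $u_0$ vanish, the solutions in Theorem 1 can all be taken balanced.*

*(b) In the threshold-linear case, suppose that the somatic components of $u_0$ vanish. Let $N,\kappa\to\infty$ with $\kappa\theta$ and $\kappa^2/N$ bounded. For all $\varepsilon,T>0$, with probability tending to one, the network tracks within $\varepsilon$ on $[0,T]$ a balanced solution starting at $u_0$. Moreover, $\sup_{t\le T}N^{-1}\sum_iv_i^c(t)^2$ is bounded in probability for every soma $c$.*

The proof is in Appendix B. Part (b) includes the random graphs above with $\kappa=\sqrt K$. Their somatic voltages stay of order one, although the currents that make them up are of order $\sqrt K$.

## IV. The dimension of balanced dynamics

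### A. Upper bound

Write $W_{\mathcal S}$ and $W_{\mathcal D}$ for the somatic and dendritic rows of $W$. We call $E$ *generic* if it avoids a finite union of proper linear subspaces, specified in Appendix C. For generic $E$, a balanced solution can exist only if $W_{\mathcal S}$ has rank $n$, which we now assume. Define the *dendritic dimension*

$$
d=\operatorname{rank}W-n\ \le\ \sum_\alpha(k_\alpha-1), \tag{9}
$$

and the affine space

$$
\mathcal A=\{E_{\mathcal D}+W_{\mathcal D}r:\ r\in\mathbb R^{n+m},\ W_{\mathcal S}r=-E_{\mathcal S}\}. \tag{10}
$$

Type $\alpha$ sends $k_\alpha$ signals to the network, and balancing the $n$ somata fixes $n$ combinations of those signals. Only the remaining ones can move the dendrites.

**Theorem 3.** *For any circuit with $\operatorname{rank}W_{\mathcal S}=n$ and generic $E$, the following hold.*

*(i) $\mathcal A$ has dimension $d$. Along a balanced solution, the distance from $u_{\mathcal D}$ to $\mathcal A$ decays as $e^{-t}$.*

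*(ii) At almost every time, a balanced solution has at most $d$ graded compartments.*

*(iii) There are at most $\sum_{j=0}^d\binom mj$ balanced equilibria whose dendritic voltages are all nonzero.*

*(iv) If $d=0$, all balanced solutions on $[0,\infty)$ reach the same constant rates in finite time, with every dendritic compartment silent or saturated. If $d=1$, the voltages of every balanced solution on $[0,\infty)$ converge.*

The proof is in Appendix C.

Suppose that each type uses a single filter, as in Ref. [8]. Then $d=0$, however many interneuron classes or dendritic compartments we add. For generic drive, graded bursting, multistability and oscillations are all absent from the balanced regime. In addition, the equation $W_{\mathcal S}r=-E_{\mathcal S}$ determines the $n$ filtered outputs, such as $r^S+\beta r^D$, from the somatic drives alone. Dendritic input then has no effect on the mean signal that any population sends.

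### B. Realizing arbitrary flows

To prove the converse, we realize a general threshold system of rank at most $d$. Take $w_0,\ell_c\in\mathbb R^d$, $w_c\in[0,\infty)^d$ and $s_c\in\mathbb R$ for $c=1,\dots,m$, and consider

$$
\dot y^c=-y^c-s_c+\ell_c\cdot\Big(w_0+\sum_{c'=1}^mw_{c'}\sigma^{c'}\Big),\qquad\sigma^c\in H(y^c). \tag{11}
$$

**Theorem 4.** *In both the bounded and the threshold-linear case, there are inhibition-dominated circuits of each of the following two kinds that obey Dale's law and realize Eq. (11). That is, the dendritic voltages of their balanced solutions are exactly the solutions of Eq. (11), up to a constant positive factor.*

*(a) One inhibitory type and one pyramidal type, with $m$ dendritic branches and at most $d+1$ burst filters. Along balanced solutions, the pyramidal somatic rate is constant.*

*(b) $m$ copies of any given inhibition-dominated module whose pyramidal cells have two compartments and one common burst factor $\beta>0$. The dendritic drives are chosen suitably, and excitatory synapses are added onto the dendrites, with burst factors in any prescribed neighborhood of $\beta$. Along balanced solutions, every inhibitory rate and every output $r^S+\beta r^D$ is constant.*

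Theorem 4 shows that the counts in Theorem 3 cannot be substantially lowered. Let $\mathbf e_j$ be the coordinate vectors and take $w_0=0$.

For part (ii), take $m=d$, $w_c=-\ell_c=\mathbf e_c$ and $s_c\in(-1,0)$. Every $y^c$ reaches zero in finite time, after which $\sigma^c=-s_c$. So $d$ compartments are graded.

For part (iii), take $m=ld$. For each $j$, give $l$ branches the vectors $w_c=\ell_c=\mathbf e_j$ and the thresholds $\frac12,\frac32,\dots,l-\frac12$. Each $x\in\{0,\dots,l\}^d$ yields a stable equilibrium $y^c=\ell_c\cdot x-s_c$. There are $(m/d+1)^d$ of these, which matches the order $m^d$ of the bound for fixed $d$.

We now pass from threshold systems to general flows, and return to the spiking network.

**Theorem 5.** *Let $\Phi$ be a locally Lipschitz vector field on $\mathbb R^d$, and let $\varepsilon,T>0$. There is a circuit of either kind in Theorem 4 with $d$ distinguished dendritic compartments, whose rescaled population-averaged voltages $\hat x(t)$ have the following property.*

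*For each $x_0$ in the unit ball, $u_0$ can be chosen so that $\hat x(0)=x_0$ and the network follows $\Phi$: if the $\Phi$-orbit of $\hat x(t_0)$ remains in the unit ball for time $T$, then $\hat x$ stays within $\varepsilon$ of that orbit on $[t_0,t_0+T]$.*

*In the threshold-linear case, under the scaling of Theorem 2(b), this holds for $t_0=0$ with probability tending to one. In the bounded case, there is $\eta>0$ such that, for small enough $1/\kappa$, $\theta$ and $1/N$, it holds for all $t_0\le e^{\eta N}$ with probability at least $1-e^{-\eta N}$.*

Both theorems are proved in Appendix D.

As an example, take the planar field $\dot\varrho=\varrho(\frac12-\varrho)$, $\dot\varphi=1$ in polar coordinates, with $T=2\pi$. Its time-$T$ map sends the annulus $\frac14\le\varrho\le\frac34$ into its interior. For small $\varepsilon$, induction over windows shows that a bounded-rate network started in this annulus keeps oscillating for a time $e^{\eta N}$.

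A small change of $E$ in circuit (a) only perturbs the $s_c$ and $w_c$ slightly, and all three examples survive this. They therefore occur for generic drive. With one pyramidal type and any number of single-compartment interneuron types, we obtain the following hierarchy.

| Burst filters | Balanced dynamics for generic drive |
|---|---|
| 1 | At most one final state, with silent or saturated dendrites |
| 2 | Graded bursting and multistability are possible; voltages always converge |
| 3 | Sustained oscillations are possible |
| $d+1$ | The dimension is at most $d$; any Lipschitz flow on a ball in $\mathbb R^d$ can be approximated |

## V. Excitatory-inhibitory networks

We now solve a single inhibition-dominated module whose pyramidal cells have a soma $S$ and one dendrite $D$. The effective matrix $M$ is $2\times2$. On a balanced solution, $r^{\mathcal I}=e^{\mathcal I}+\Gamma r^{\mathcal P}$ and $e^S+(Mr^{\mathcal P})^S=0$. In terms of the burst fraction $q=r^D/r^S\in H(u^D)$, Eq. (4) reduces to

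$$
r^S=\frac{-e^S}{M^{SS}+qM^{SD}},\qquad \dot u^D=-u^D+F(q),\qquad 
F(q)=e^D-e^S\,\frac{M^{DS}+qM^{DD}}{M^{SS}+qM^{SD}}. \tag{12}
$$

The denominators are negative by Eq. (7). Changing $E^D$ shifts $F$ by a constant, and

$$
F(0)-F(1)=\frac{e^S\det M}{M^{SS}(M^{SS}+M^{SD})}. \tag{13}
$$

**Theorem 6.** *For balanced solutions of this module, the dendrite becomes silent in finite time if $F(0),F(1)<0$, and saturated if $F(0),F(1)>0$. These two ranges of $E^D$ are separated by an interval of length $|F(0)-F(1)|$.*

*(i) If $\det M=0$, the interval is a point, and bursting is all-or-none.*

*(ii) If $\det M>0$, then inside the interval every balanced solution reaches the graded state $r^{\mathcal P}=-M^{-1}e^{\mathcal P}$ in finite time.*

*(iii) If $\det M<0$, then inside the interval the silent and saturated states are both stable. They attract $u^D<0$ and $u^D>0$, respectively.*

*Proof.* We have $\dot u^D=-u^D+F(0)$ for $u^D<0$ and $\dot u^D=-u^D+F(1)$ for $u^D>0$. The function $F$ is monotone on $[0,1]$. If its endpoint values share a strict sign, then $u^D$ takes that sign in finite time and keeps it.

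By Eq. (13), $F(0)-F(1)$ has the sign of $\det M$, which gives (i). If $F(0)>0>F(1)$, then $|u^D|$ decreases at a rate bounded away from zero until it vanishes. After that $e^{\mathcal P}+Mr^{\mathcal P}=0$, and $F(q)=0$ forces $0<q<1$. If $F(0)<0<F(1)$, each open half-line contains its own attracting equilibrium. ∎

In the graded state, Eq. (12) shows that the burst fraction encodes the ratio $e^D/e^S$. It does not depend on the dendritic transfer function.

### A. Soma-targeting inhibition

In the PV network of Ref. [8], excitation of strength $J_E$ targets the dendrite and the interneurons. Inhibition of strength $J_I$ targets the soma and the interneurons. Let the two excitatory pathways have burst factors $\beta$ and $\beta_{\rm PV}$, respectively. Then

$$
M=J_E\begin{pmatrix}-1&-\beta_{\rm PV}\\1&\beta\end{pmatrix},\qquad\det M=J_E^2(\beta_{\rm PV}-\beta). \tag{14}
$$

With threshold-linear somata, this circuit is inhibition-dominated when $E^S>E_I>0$ and $J_I>2J_E(1+\beta_{\rm PV})$.

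For $\beta_{\rm PV}=\beta$, the phase diagram in this region has the single boundary $E^D=E_I-E^S$. Crossing it saturates the dendrite and divides the somatic event rate by $1+\beta$. The inhibitory rate stays at $E^S/J_I$. If the synapses onto PV cells transmit bursts less well, so that $\beta_{\rm PV}<\beta$, the boundary opens into a bistable band.

### B. Adding dendrite-targeting inhibition

Now add SOM cells that inhibit the dendrite and themselves and have no connections with the PV cells. Let the synapses onto them have burst factor $\beta_{\rm SOM}$. Let all other pyramidal synapses, including any recurrent ones onto the soma, have factor $\beta$.

The somatic row of $M$ is $-\omega(1,\beta)$. The dendritic row is a multiple of $(1,\beta)$ minus $\omega_{\rm SOM}(1,\beta_{\rm SOM})$, where $\omega_{\rm SOM}>0$ is the gain of the SOM loop. Hence

$$
\det M=\omega\,\omega_{\rm SOM}\,(\beta_{\rm SOM}-\beta). \tag{15}
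$$

When this circuit is inhibition-dominated, it has stable graded bursting over an interval of drives if and only if $\beta_{\rm SOM}>\beta$. This is the ordering expected from the facilitating synapses onto cortical SOM cells [5, 6]. Dendrite-targeting inhibition with the common burst factor does not produce such an interval at any strength.

## VI. Discussion

We derived the strong-coupling limit of compartmental spiking networks and identified what limits their balanced dynamics. Each cell type contributes at most one dimension for each burst filter beyond the first. Further compartments increase the number of states and the variety of flows available in those dimensions. Further interneuron classes add no dimensions unless their input synapses bring new filters.

This gives an analytical counterpart to the optimized circuits of Keijser and Sprekeler [9], whose interneurons developed different short-term plasticity. In our model, it is the difference between synapses that is necessary. When recurrent excitatory synapses are diverse enough, Theorem 4(a) shows that one interneuron class suffices.

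The assumption of a common burst factor is also singular at strong coupling. Under it, the balanced network has at most one final state for generic drive. By Theorems 4(b) and 5, networks with arbitrarily close burst factors can store patterns or follow a prescribed flow. They do so while every inhibitory rate stays constant, so recording those rates would not reveal the dynamics.

### Limitations and future directions

Our synapses are current-based and instantaneous. The compartments share one time constant and interact only through spikes. A fixed burst filter describes short-term plasticity within a burst and omits its dependence on earlier activity [12]. Homeostatic plasticity [10] could also move a circuit onto the nongeneric set excluded from Theorem 3.

Theorem 3 concerns states in which every soma is balanced. It does not apply to the SOM network of Ref. [8], whose pyramidal somata receive no recurrent input. Our results describe population rates and leading-order voltages. They do not give the law of the order-one fluctuations or exclude fast rhythms at that scale.

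The convergence proof uses compactness and gives no explicit error rate. Approximating a flow may require many compartments. In Theorem 4(b), closer burst factors require larger $\kappa$ and more precisely set dendritic drives. In Theorem 4(a), synapses must distinguish spikes from different branches. The general model of Ref. [8] allows this, but how many kinds of burst real synapses can distinguish is an experimental question.

## Appendix A: Convergence to the switching system

We use the compactness method for stochastic approximations of differential inclusions [20]. For $y\in\mathbb R^N$, write $\|y\|^2=N^{-1}\sum_iy_i^2$. Define

$$
R^c=\bar\lambda^c,\qquad \mathcal M^c(t)=\bar a^c(t)-\int_0^tR^c\,ds,\qquad \chi_i^c(t)=\int_0^te^{-(t-s)}\,da_i^c(s),
$$

and let $U(t)=e^{-t}u_0+(1-e^{-t})E+W\bar\chi(t)$. Eqs. (2) and (3) give the exact identities

$$
dU=(-U+E+WR)\,dt+W\,d\mathcal M,\qquad \frac{v^c}\kappa-U^c\mathbf 1=\sum_{c'}\Delta^{cc'}\chi^{c'}. \tag{A1}
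$$

Distinct neurons never spike simultaneously, so $\exp[zN\mathcal M^c-(e^z-1-z)N\int R^c]$ is a supermartingale. Suppose that $R^c\le R_*$ and $0<\zeta\le R_*t$. Taking $z=\pm\zeta/(2R_*t)$ and using $e^z-1-z\le z^2$ for $|z|\le1$, we obtain

$$
\mathbb P\Big(\sup_{0\le s\le t}|\mathcal M^c(t_0+s)-\mathcal M^c(t_0)|\ge\zeta\Big)\le2e^{-N\zeta^2/(4R_*t)}. \tag{A2}
$$

The same bound holds for a stopped martingale if $R^c\le R_*$ before the stopping time.

**Lemma 1.** *For all $\varepsilon,T,C_*$ there is $\delta_0>0$ with the following property. Suppose that $\kappa\ge1/\delta_0$, and that a realization satisfies, for all $c$ and throughout $[t_0,t_0+T]$,*

$$
|U(t_0)|\le C_*,\quad\|\lambda^c\|\le C_*,\quad\frac1N\sum_i\Big|\frac{v_i^c}\kappa-U^c\Big|\le\delta_0,\quad|\mathcal M^c(t)-\mathcal M^c(t_0)|\le\delta_0 .
$$

*In the threshold-linear case, suppose also that $|U_{\mathcal S}|\le\delta_0$. Then the realization tracks within $\varepsilon$ a solution with $|u(t_0)|\le C_*$, which is balanced in the threshold-linear case. If $t_0=0$, we can take $u(0)=u_0$.*

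*Proof.* Otherwise, take counterexamples with $\delta_0\to0$ and shift their windows to $[0,T]$. For the last assertion, take counterexamples with $t_0=0$. Along a subsequence, the initial values of $U$ converge, and the bounded functions $R$ converge weak-$*$ to some $r$. Their integrals converge uniformly.

By Eq. (A1), $U$ converges uniformly to a Lipschitz function $u$ with $\dot u=-u+E+Wr$. The left side of Eq. (5) therefore tends to zero uniformly. We reach a contradiction once we show that $r$ satisfies the constraints in Eq. (4).

The inequalities $0\le R^c\le R^{p(c)}$ pass to the limit. Let $c\in\mathcal D$, and consider a compact interval on which $u^c\ge s>0$. By Markov's inequality, the fraction of neurons with $v_i^c<\kappa s/2$ tends to zero uniformly there. So $\|1-g_c(v^c)\|\to0$, and

$$
0\le R^{p(c)}-R^c\le\|\lambda^{p(c)}\|\,\|1-g_c(v^c)\|\to0 .
$$

Thus $r^c=r^{p(c)}$ almost everywhere on $\{u^c>0\}$. In the same way, $r^c=0$ almost everywhere on $\{u^c<0\}$.

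For a bounded soma, repeat this argument with $\rho_c$ and $f_c/\rho_c$ in place of $\lambda^{p(c)}$ and $g_c$. For threshold-linear somata, the extra hypothesis gives $u_{\mathcal S}=0$. ∎

*Proof of Theorem 1.* Construct the somatic spikes by thinning independent Poisson clocks of rate $\rho=\max_c\rho_c$, one per neuron. Fix an integer $l\ge0$. For $t\ge0$, define

$$
Y_j^t=\sum_{s\le l+1+t}e^{-\lfloor l-s\rfloor_+},
$$

where $s$ runs over the ring times of neuron $j$. This variable bounds every $\chi_j^c$ of that neuron on $[l,l+1+t]$. Campbell's formula gives $\ln\mathbb E\,e^{Y_j^t}\le\Lambda_t:=\rho(e-1)(t+2)$.

Given a small $\zeta>0$, choose $L$ with $e^{\Lambda_T-L}\le\zeta/2$. By independence and the exponential Markov inequality, each cell type satisfies

$$
\mathbb P\big(\bar Y^0>\Lambda_0+1\big)\le e^{-N},
$$

$$
\mathbb P\Big(\frac1N\sum_j\lfloor Y_j^T-L\rfloor_+>\zeta\Big)\le e^{-N\zeta}(1+e^{\Lambda_T-L})^N\le e^{-N\zeta/2}.
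$$

Outside the events of the first kind, $|U|\le C_*$ on $[l,l+1]$, with $C_*\ge\rho$ independent of $\varepsilon$ and $T$.

Outside the events of the second kind, split $\chi=\min(\chi,L)+\lfloor\chi-L\rfloor_+$. Apply the operator bound in Eq. (3) to the first term and the column-sum bound to the second. On $[l,l+1+T]$ this gives

$$
\frac1N\sum_i\Big|\frac{v_i^c}\kappa-U^c\Big|\le(n+m)(\theta L+\Theta\zeta).
$$

By Eq. (A2), all martingale increments on this interval are at most $2\zeta$, except with exponentially small probability.

Choose $\zeta$ small, then $L$ as above, and then $\theta$ and $1/\kappa$ small. Lemma 1 now applies to all $t_0\in[l,l+1]$, except with probability $Ce^{-3\eta N}$, where $C$ and $\eta>0$ do not depend on $l$. A union bound over $l\le e^{\eta N}$ completes the proof. ∎

## Appendix B: Somatic balance

In each module, introduce the coordinates $z^{\mathcal I}=Q^{-1}u^{\mathcal I}$ and $z^S=u^S-Bz^{\mathcal I}$. By Eq. (6),

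$$
\dot z^k=-z^k+\big[e^k+(\Gamma r^{\mathcal P})^k-r^k\big],\qquad 
\dot z^S=-z^S+\big[e^S+(Mr^{\mathcal P})^S\big]. \tag{B1}
$$

### 1. Bounded rates: proof of Theorem 2(a)

Suppose that $k$ maximizes $|z^k|$ over $\mathcal I$ and that the maximum is positive. Since $\mu>0$, the voltage $u^k$ has the sign of $z^k$. If that sign is positive, then $r^k=\rho_k$ and $\dot z^k\le e^k+\gamma\rho_S-\rho_k<0$. If it is negative, then $r^k=0$ and $\dot z^k\ge e^k>0$. So $\max_k|z^k|$ decreases at a rate bounded away from zero until it vanishes, and it then stays zero. Meanwhile, $|z^S|$ grows at most at a bounded rate.

From then on, $z^S=u^S$. We have $\dot u^S\le e^S-\omega\rho_S<0$ when $u^S>0$, and $\dot u^S\ge e^S>0$ when $u^S<0$. This proves the first assertion.

For the second, choose $T_0$ so that every solution starting in the ball of Theorem 1 is balanced from time $T_0$ onward. Apply Theorem 1 with accuracy $\varepsilon/2$ and window length $T_0+T$. For a given $t_0$, take the solution on the window beginning at $\max(t_0-T_0,0)$ and restrict it to $[t_0,t_0+T]$. Either it started at $u_0$ or it has already run for time $T_0$. In both cases the restriction is balanced. ∎

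### 2. Threshold-linear rates: proof of Theorem 2(b)

Let $V=\kappa U$, and let $Z$ be obtained from $V$ as $z$ was from $u$. By Eq. (A1), each coordinate of $Z$ obeys

$$
dZ=-Z\,dt+\kappa\,[\text{drift}]\,dt+\kappa\,d\widetilde{\mathcal M},\qquad Z(0)=0. \tag{B2}
$$

Here the drift is the corresponding bracket in Eq. (B1), with $R$ in place of $r$, and $\widetilde{\mathcal M}$ is a fixed linear combination of the $\mathcal M^c$. Note that $R^{\mathcal P}\in R^S\mathcal K$.

Set $X=\sum_{c\in\mathcal S}\|\chi^c\|$. Every dendritic spike accompanies a somatic one, and $\kappa\theta$ is bounded. So Eq. (A1) gives $\|v^c-V^c\mathbf 1\|\le C_0X$. For every soma, it follows that

$$
|R^c-\lfloor V^c\rfloor_+|\le C_0X,\qquad\|\lambda^c\|\le R^c+2C_0X,\qquad R^c\le\frac{(C_0X)^2}{|V^c|}\ \text{ if }V^c<0. \tag{B3}
$$

The last inequality uses $\lfloor y-s\rfloor_+\le y^2/s$ for $s>0$.

*Step 1: a box with inward drift.* By Eq. (8), we can choose $\nu\in(0,1)$ such that, in every module,

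$$
\mu_\nu:=\mu-\nu\max_kQ_{kk}>2(b+\nu)\gamma .
$$

Fix $X_*>0$ and put $h=C_0X_*$. Consider the box given by $|Z^k|\le L$ and $|Z^S|\le(b+2\nu)L$ in every module. In this box, $|V^S|\le2(b+\nu)L$. While $X\le X_*$, Eq. (B3) gives the following bounds within distance $\nu L$ of each face.

| Layer | Voltage | Drift |
|---|---|---|
| $Z^S\ge(b+\nu)L$ | $V^S\ge\nu L$ | $\le e^S-\omega(\nu L-h)$ |
| $Z^S\le-(b+\nu)L$ | $V^S\le-\nu L$ | $\ge e^S-Ch^2/(\nu L)$ |
| $Z^k\ge(1-\nu)L$ | $V^k\ge\mu_\nu L$ | $\le e^k+\gamma[2(b+\nu)L+h]-\mu_\nu L+h$ |
| $Z^k\le-(1-\nu)L$ | $V^k\le-\mu_\nu L$ | $\ge e^k-h^2/(\mu_\nu L)$ |

Let $e_*$ be half the smallest of all the $e^S$ and $e^k$. Fix $L=L(X_*)$ so large that each of these drifts points inward with magnitude at least $e_*$.

Let $\tau$ be the minimum of $T$ and the first time that $X>X_*$ or $Z$ leaves the box. Before $\tau$, all rates $R^c$ are bounded by a constant $R_*$.

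*Step 2: noise does not cross a layer.* Apply Eq. (A2) to the stopped martingales on consecutive intervals of length $1/\kappa$, with threshold $\zeta/(4\kappa)$. The total failure probability is at most $C(\kappa T+1)e^{-N\zeta^2/(64R_*\kappa)}$. This tends to zero because $N/\kappa\ge\kappa/C$. So for each small fixed $\zeta$, with probability tending to one,

$$
|\mathcal M^c(t)-\mathcal M^c(s)|\le\zeta(t-s)+\zeta/\kappa\qquad\text{for all $c$ and all }s\le t\le\tau. \tag{B4}
$$

Suppose that Eq. (B4) holds and that some coordinate of $Z(\tau)$ is on or beyond a face. Let $s$ be the supremum of the times up to $\tau$ at which it was at least $\nu L$ inside that face. On $(s,\tau)$ it lies in the layer, where both the leak and the drift point inward. Integrating Eq. (B2) from $s$, or from $s^-$ if it jumps into or across the layer, gives

$$
\nu L\le-e_*\kappa(\tau-s)+C\zeta\,[\kappa(\tau-s)+1].
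$$

This is impossible for small $\zeta$. Hence $Z(\tau)$ lies strictly inside the box with probability tending to one.

*Step 3: $X$ rarely reaches $X_*$.* Integrate Eq. (B2) up to $\tau$, divide by $\kappa$, and take expectations. Up to $\tau$, the process $Z$ lies in the box, apart from one possible jump of size $O(\kappa/N)$. Therefore

$$
\omega\,\mathbb E\!\int_0^\tau\!R^S\le e^ST+o(1),\qquad 
\mathbb E\!\int_0^\tau\!R^k\le e^kT+\gamma\,\mathbb E\!\int_0^\tau\!R^S+o(1).
$$

In the limit, these bounds do not depend on $X_*$ or $L$.

Write $\chi_i^c(t)=\int_0^te^{-(t-s)}\lambda_i^c\,ds+\xi_i^c(t)$. Integration by parts bounds $\sup|\xi_i^c|$ by $2\sup|a_i^c-\int\lambda_i^c|$. Doob's inequality then gives $\mathbb E\sup_{t\le\tau}\|\xi^c\|^2\le16\,\mathbb E\int_0^\tau R^c$. Hence

$$
\Xi=\sum_{c\in\mathcal S}\Big(\int_0^\tau R^c\,ds+\sup_{t\le\tau}\|\xi^c\|\Big)
$$

satisfies $\limsup\mathbb E\,\Xi\le C_1$, with $C_1$ independent of $X_*$. By Eq. (B3), $X(t)\le\Xi+2nC_0\int_0^tX\,ds$ for $t\le\tau$. The Gronwall and Markov inequalities give

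$$
\limsup\mathbb P\big(X(\tau)\ge X_*\big)\le C_1e^{2nC_0T}/X_* .
$$

*Step 4: conclusion.* With limiting probability at least $1-C_1e^{2nC_0T}/X_*$, Eq. (B4) holds and no exit occurs by time $T$. On this event, the somatic $\|v^c\|$ and all the $\|\lambda^c\|$ are bounded on $[0,T]$ by constants depending on $X_*$. We also have

$$
\|v^c/\kappa-U^c\mathbf 1\|\le h/\kappa,\qquad |U_{\mathcal S}|=O(L/\kappa),\qquad|\mathcal M^c|\le\zeta(T+1).
$$

Lemma 1 applies for small $\zeta$ and large $\kappa$. Since $X_*$ is arbitrary, both assertions follow. ∎

## Appendix C: Proof of the dimension bound

Suppose that all dendritic voltages are nonzero. Their signs then express the full rate vector as $r=Gr_{\mathcal S}$, where $G$ is one of finitely many zero-one matrices. We call $E$ generic if it satisfies two conditions.

- (G1) $E_{\mathcal B}\notin\operatorname{ran}W_{\mathcal B}$ for every set of labels $\mathcal B\supseteq\mathcal S$ whose rows $W_{\mathcal B}$ are linearly dependent.
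- (G2) $E_{\mathcal S}\notin\operatorname{ran}(W_{\mathcal S}G)$ for every $G$ such that $W_{\mathcal S}G$ is singular.

Each condition excludes finitely many proper subspaces.

*Proof of Theorem 3.* (i) The direction space of $\mathcal A$ is $W_{\mathcal D}(\ker W_{\mathcal S})$. Its dimension is $\dim\ker W_{\mathcal S}-\dim\ker W=d$. A balanced solution has $W_{\mathcal S}r=-E_{\mathcal S}$, so $\dot u_{\mathcal D}+u_{\mathcal D}\in\mathcal A$. The component of $u_{\mathcal D}$ normal to $\mathcal A$ therefore decays as $e^{-t}$.

(ii) A Lipschitz function has zero derivative almost everywhere on its zero set. At almost every time, the set $\mathcal B=\{c:u^c=0\}$ thus satisfies $E_{\mathcal B}=-W_{\mathcal B}r$. By (G1), its rows are independent, so $|\mathcal B|\le n+d$. This set contains all $n$ somata and every graded compartment.

(iii) For a given sign pattern, balance reads $W_{\mathcal S}Gr_{\mathcal S}=-E_{\mathcal S}$. By (G2), this has at most one solution. The pattern therefore determines $r$, and with it the equilibrium $u_{\mathcal D}=E_{\mathcal D}+W_{\mathcal D}r\in\mathcal A$. Distinct patterns occupy distinct regions of an arrangement of at most $m$ hyperplanes in $\mathcal A$. There are at most $\sum_{j\le d}\binom mj$ such regions.

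(iv) No coordinate $c$ vanishes identically on $\mathcal A$. If one did, its row of $W$ would vanish on $\ker W_{\mathcal S}$, and $\mathcal B=\mathcal S\cup\{c\}$ would violate (G1).

For $d=0$, the space $\mathcal A$ is thus a point with no zero coordinate. By (i), every balanced solution eventually has its sign pattern. That pattern determines the rates, as in (iii).

For $d=1$, let $\pi(t)$ be the orthogonal projection of $u_{\mathcal D}(t)$ onto the line $\mathcal A$. Only finitely many points of this line have a zero coordinate. Let $I$ be a closed segment or ray avoiding them. For large $t$, whenever $\pi(t)\in I$, the solution has the sign pattern of $I$. At almost every such time, $\dot\pi=\pi_I-\pi$ for a point $\pi_I$ determined by that pattern. Applying this to the two outer rays shows that $\pi$ is bounded.

If $\pi$ did not converge, it would cross some nondegenerate segment infinitely often in both directions. Shrink that segment to an $I$ as above that does not contain $\pi_I$. At late times $\dot\pi$ has one strict sign on $I$, which is a contradiction. ∎

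## Appendix D: Construction of the circuits

### 1. Proof of Theorem 4(a)

We obtain signed weights by subtracting shared inhibition, as in Ref. [21]. Attach all $m$ branches directly to the soma $S$. Fix $r_0>0$, with $r_0<\rho_S$ in the bounded case. Define $d+1$ nonnegative filters by

$$
\phi_0\cdot r=r^S,\qquad\phi_j\cdot r=r^S+\frac1{r_0}\sum_c(w_c)_j\,r^c\quad(j=1,\dots,d).
$$

Take $\varepsilon_0,Q>0$ and $\ell_*\ge\max_{c,j}|(\ell_c)_j|$. Specify the inputs $E+Wr$ to the interneurons $I$, the soma and the branches by

$$
\begin{aligned}
I:&\quad Q\Big[\varepsilon_0\Big(1+\sum_{j=0}^d\phi_j\cdot r\Big)-r^I\Big],\\
S:&\quad1+r_0+\sum_{j=1}^d\phi_j\cdot r-r^I/\varepsilon_0,\\
c:&\quad E^c+\sum_{j=1}^d\big[(\ell_c)_j+\ell_*\big]\,\phi_j\cdot r-\ell_*r^I/\varepsilon_0 .
\end{aligned}
$$

All pyramidal weights are nonnegative and all inhibitory weights are nonpositive. Eq. (6) gives $e^I=\varepsilon_0$, $e^S=r_0$, $\Gamma=\varepsilon_0\sum_j\phi_j$ and $(Mq)^S=-1$. So Eq. (7) holds.

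We also have $\mu=Q$, $b=1/\varepsilon_0$ and $\gamma=\varepsilon_0\gamma_0$, where $\gamma_0$ depends only on the filters. Eq. (8) therefore holds for small $\varepsilon_0$ in the bounded case, and for $Q>2\gamma_0$ in the threshold-linear case.

Somatic balance is equivalent to

$$
r^S=r_0,\qquad r^I/\varepsilon_0=1+r_0+\sum_{j\ge1}\phi_j\cdot r .
$$

These rates are admissible by Eq. (8). Writing $r^c=r_0\sigma^c$, the input to branch $c$ becomes

$$
E^c-\ell_*(1+r_0)+r_0\sum_j(\ell_c)_j+\ell_c\cdot\sum_{c'}w_{c'}\sigma^{c'}.
$$

Choose $E^c$ so that the constant part equals $\ell_c\cdot w_0-s_c$. This gives Eq. (11) with $y=u_{\mathcal D}$. ∎

### 2. Proof of Theorem 4(b)

In each copy of the module, $(Mr^{\mathcal P})^S=-\omega(r^S+\beta r^D)$. Balance therefore fixes $r^S+\beta r^D=r_*:=e^S/\omega$. It also fixes the inhibitory rates and the original local input to the dendrite, since these depend on the pyramidal rates only through $r^S+\beta r^D$. The somatic rates are admissible by Eqs. (7) and (8).

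With $q=r^D/r^S$, set

$$
\sigma=\frac{(1+\beta)r^D}{r_*}=\frac{(1+\beta)q}{1+\beta q}.
$$

This is an increasing bijection of $[0,1]$, so $q\in H(u^D)$ if and only if $\sigma\in H(u^D)$.

For every pair of modules $c,c'$, including $c=c'$, add a pathway from the pyramidal cells of $c'$ to the dendrites of $c$. Give it the weights $(1,\ \beta+\varepsilon_0\,\ell_c\cdot w_{c'})$. For small $\varepsilon_0$, these weights are positive and the burst factors are as close to $\beta$ as required. The somatic inputs are unchanged, so the circuit remains inhibition-dominated.

The new pathway delivers $r_*+\varepsilon_0'\,\ell_c\cdot w_{c'}\sigma^{c'}$, where $\varepsilon_0'=\varepsilon_0r_*/(1+\beta)$. Choose the dendritic drive of module $c$ so that its total constant input is $\varepsilon_0'(\ell_c\cdot w_0-s_c)$. This gives Eq. (11) with $y=u_{\mathcal D}/\varepsilon_0'$. ∎

### 3. Proof of Theorem 5

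We adapt the standard approximation argument for recurrent networks [22] to the set-valued step.

**Lemma 2.** *For each $\varepsilon_1>0$, there are parameters for Eq. (11) and a number $\delta_1>0$ such that*

$$
\Big|w_0+\sum_cw_c\sigma^c-x-\Phi(x)\Big|<\varepsilon_1
$$

*whenever $|x|\le2$ and, for all $c$, $\sigma^c\in H(y^c)$ and $|y^c-\ell_c\cdot x+s_c|\le\delta_1$.*

*Proof.* By the Stone–Weierstrass theorem, each coordinate of $x+\Phi(x)$ is uniformly approximated on the ball by a finite linear combination of exponentials $e^{\ell\cdot x}$. After replacing $\ell$ by $-\ell$ where the coefficient is negative, each term has the form $\psi(\ell\cdot x)$ with $\psi$ continuous and nondecreasing.

On a grid $t_0<t_1<\cdots$ covering the range of $\ell\cdot x$, replace that term by

$$
\psi(t_0)+\sum_{l\ge1}\big[\psi(t_l)-\psi(t_{l-1})\big]H(\ell\cdot x-t_l).
$$

The step heights are nonnegative. Under the stated hypothesis, only thresholds within $\delta_1$ of $\ell\cdot x$ can have an ambiguous or altered step value. The error is therefore at most the oscillation of $\psi$ over a distance $\delta_1$ plus the mesh size. This can be made arbitrarily small. Finally, collect the constants into $w_0$. ∎

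Add $d$ further compartments with $\ell_c=\mathbf e_j$, $s_c=0$ and $w_c=0$, and call their variables $x$. Realize the resulting system by Theorem 4. Let $\hat x$ be the population averages of $v/\kappa$ in these compartments, divided by the constant factor of that theorem. Along a balanced solution,

$$
\dot x=-x+w_0+\sum_cw_c\sigma^c,
$$

and each defect $y^c-\ell_c\cdot x+s_c$ decays as $e^{-t}$. Choose $u_0$ with zero somatic components, zero defects and $x(0)=x_0$.

In the threshold-linear case, Theorem 2(b) supplies a balanced solution on $[0,T]$ whose defects vanish.

In the bounded case, solutions starting in the ball of Theorem 1 are uniformly bounded and become balanced within a uniform time. So there is $T_0$ after which they are balanced and have defects at most $\delta_1$. As in Appendix B.1, we use the solution tracked on the window beginning at $\max(t_0-T_0,0)$.

In either case, choose the tracking accuracy so that $|\hat x-x|\le\varepsilon_1$ on $[t_0,t_0+T]$. Lemma 2 gives $|\dot x-\Phi(x)|\le\varepsilon_1$ as long as $|x|\le2$. Let $L_\Phi$ be the Lipschitz constant of $\Phi$ on that ball. By Gronwall's inequality, $x$ stays within $\varepsilon_1(1+T)e^{L_\Phi T}$ of the $\Phi$-orbit of $\hat x(t_0)$ until it leaves the ball.

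Choose $\varepsilon_1$ at the outset so that this quantity is less than $\min(1,\varepsilon/2)$. Then $x$ does not leave the ball during the window, and $\hat x$ stays within $\varepsilon$ of the orbit. ∎
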